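# A Short Proof That the Top Cycle of a Large Random Tournament Contains All Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a tournament on $n$ alternatives whose edges are oriented independently, with probabilities that may differ between edges but all lie in $[p,1-p]$. Saile and Suksompong proved that if $p\in\omega(1/n)$, then with high probability the top cycle contains every alternative, that is, the tournament is strongly connected. Their proof uses majorization, and other known proofs construct short paths through hub alternatives. We give a short, self-contained proof that needs neither. Once the edges inside three blocks of alternatives are revealed, at most $3^k$ sets of size $k$ can still dominate their complement, and a union bound finishes the argument. The same method bounds the failure probability by $60ce^{-c}$ when $p=c/n\le 1/2$ and $c\ge 10$. This bound also holds for dependent edges, provided that each edge probability stays in $[p,1-p]$ conditionally on all other edges.

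## 1. Introduction

A tournament records the winner of each pairwise comparison among a set of alternatives, such as teams in a league or candidates in an election. A classical way of choosing winners from it is the *top cycle*, the smallest nonempty set whose members beat all non-members (Good, 1971; Schwartz, 1972). The top cycle excludes nothing precisely when the tournament is strongly connected.

Very little randomness is needed for this to happen. Suppose that the edges of a tournament on $n$ alternatives are oriented independently, each with its own probability in $[p,1-p]$. The main theorem of Saile and Suksompong (2018, Theorem 1) states that if $p\in\omega(1/n)$, then with high probability the top cycle contains all alternatives.

The natural approach is a union bound over the sets that might dominate their complement. A fixed set of size $k$ does so with probability at most $(1-p)^{k(n-k)}$. However, there are $\binom nk$ such sets, and already for $k=1$ the product of these two numbers is small only when $p$ is at least of order $\log n/n$. The difficulty of the theorem lies in removing this logarithm.

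In this paper, we remove it by revealing some edges before taking the union bound. We split the alternatives into three blocks and look at the edges inside each block. This cuts the number of relevant sets of size $k$ from $\binom nk$ to at most $3^k$, and for $k\le n/2$ each of these sets must still win at least $kn/6$ unrevealed comparisons. Section 3 contains the complete proof. In Section 4, which is not needed for the main theorem, we use more blocks to improve the error bound of Saile and Suksompong, and we relax independence to a bound on conditional probabilities.

### 1.1. Related Work

Moon and Moser (1962) proved that a uniformly random tournament is strongly connected with high probability. Łuczak et al. (1996) obtained the same conclusion in the *Condorcet random model*, where each edge of a transitive tournament is reversed independently with probability $p\le 1/2$, provided that $p\in\omega(1/n)$. The model with varying probabilities was proposed by Kim et al. (2017). We know of three earlier routes to the theorem in this model.

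Saile and Suksompong (2018) take the union bound over all sets and show that the resulting sum is largest in the Condorcet random model. They reduce to extreme edge probabilities, prove two majorization lemmas, apply Karamata's inequality, and then estimate the extremal sum. We keep their formulation in terms of sets that dominate their complement, and we too end with a geometric series, but none of the intermediate steps is needed.

Krivelevich et al. (2016, Theorem 4) show that a small random perturbation of an arbitrary tournament is likely to have any fixed number of edge-disjoint Hamilton cycles. This implies the theorem: for $p<1/2$, edge probabilities $p_{i,j}$ arise by sampling with probabilities $(p_{i,j}-p)/(1-2p)$ and then reversing each edge independently with probability $p$. Their proof controls how degrees change under the perturbation and builds short paths to and from vertices of large indegree and outdegree.

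Manurangsi and Suksompong (2021, Theorem 3.5) show that, under the hypothesis of the theorem, every alternative is likely to reach every other in at most six steps. They also route paths through a hub of large indegree and outdegree. Both hub arguments yield more than strong connectivity, and we do not reprove these stronger conclusions.

Our two ingredients are standard. Revealing edges in two rounds is a common device in random graph theory, and Lemma 1 below is a classical fact about the top cycle. The closest use of this fact that we know is Lemma 3.2 of Manurangsi and Suksompong (2021). To bound the probability that one random subset of a fixed tournament dominates another, they condition on the union of the two subsets and note that it has at most one suitable split of each size. They apply this to paths of length three when $p\ge 30\log n/n$. Our contribution is to apply the fact in each block of a fixed partition, which reaches the range $\omega(1/n)$ directly.

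## 2. Preliminaries

A *tournament* $T$ on $A=\{a_1,\dots,a_n\}$ has exactly one directed edge between any two distinct alternatives. If the edge goes from $a$ to $b$, then $a$ *dominates* $b$. A set $B\subseteq A$ is *dominant* if each of its members dominates each member of $A\setminus B$. In particular, $\emptyset$ and $A$ are dominant. The *top cycle* $\mathit{TC}(T)$ is the smallest nonempty dominant set. Thus $\mathit{TC}(T)\ne A$ if and only if some dominant set has size between $1$ and $n-1$.

We use two random models, each with a parameter $p\in[0,1/2]$.

- *Independent model* (Model 1 of Saile and Suksompong): The edges are oriented independently, and for all $i\ne j$, the probability $p_{i,j}$ that $a_i$ dominates $a_j$ lies in $[p,1-p]$.
- *Dependent model*: For all $i\neq j$, given any orientation of all other edges that has positive probability, the conditional probability that $a_i$ dominates $a_j$ lies in $[p,1-p]$.

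The second model includes the first and appears only in Section 4. Both models are preserved when all edges are reversed. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. Our only tools are the union bound and the inequality $1-p\le e^{-p}$.

## 3. Top Cycle

In this section, we prove the theorem of Saile and Suksompong and then recall why its hypothesis is tight.

**Theorem 1.** *Let $p=p(n)\in[0,1/2]$ satisfy $p\in\omega(1/n)$, and let $T$ be drawn from the independent model with parameter $p$. Then $\mathit{TC}(T)=A$ with high probability.*

The idea is that a dominant set remains dominant when restricted to a block of alternatives, and inside the block it is determined by its size. The latter fact is the only lemma we need.

**Lemma 1.** *A tournament has at most one dominant set of each size.*

*Proof.* If $B\neq B'$ are dominant sets of equal size, then there exist $a\in B\setminus B'$ and $b\in B'\setminus B$. Each of $a$ and $b$ dominates the other, which is impossible. $\square$

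*Proof of Theorem 1.* Fix a partition of $A$ into three blocks $A_1,A_2,A_3$ of size at most $\lceil n/3\rceil$, and condition on the orientation of all edges inside the blocks. Call $B\subseteq A$ a *candidate* if, for each $i$, the set $B\cap A_i$ is dominant in the tournament induced on $A_i$. The candidates are determined by the revealed edges, and every dominant set of $T$ is a candidate. Let $1\le k\le n/2$.

(i) *There are at most $3^k$ candidates of size $k$.* By Lemma 1, a candidate $B$ is determined by the three numbers $|B\cap A_i|$, and there are at most $3^k$ ways to distribute $k$ units among three blocks.

(ii) *A candidate $B$ of size $k$ is dominant with probability at most $e^{-pkn/6}$.* At least $n/2$ alternatives lie outside $B$, and each member of $B$ shares its block with fewer than $n/3$ other alternatives. Hence at least $k(n/2-n/3)=kn/6$ edges between $B$ and $A\setminus B$ are unrevealed. These edges are still independent, and each points away from $B$ with probability at most $1-p\le e^{-p}$.

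By the union bound, $T$ has a dominant set of size $k$ with probability at most $x^k$, where $x=3e^{-pn/6}$. This holds for every outcome of the revealed edges, so it also holds unconditionally. The same bound $x^k$ applies to dominant sets of size $n-k$, because their complements are the dominant sets of size $k$ in the reversed tournament. Since $pn\to\infty$, we have $x\to0$, and therefore, for large $n$,

$$
\Pr[\mathit{TC}(T)\ne A]\;\le\;2\sum_{k\ge1}x^k\;=\;\frac{2x}{1-x}\;\longrightarrow\;0. \qquad\square
$$

As Saile and Suksompong (2018, Theorem 2) observe, the conclusion fails for $p=c/n$ with $c$ constant. Indeed, if $p_{1,j}=1-c/n$ for all $j>1$, then

$$
\Pr[\mathit{TC}(T)=\{a_1\}]=\left(1-\frac cn\right)^{n-1}\longrightarrow e^{-c}. \tag{1}
$$

## 4. Sharper Bounds and Dependent Edges

The proof of Saile and Suksompong also gives an explicit estimate: in the independent model with parameter $c/n$, where $c\ge10$ and $n\ge4c$, the probability that $\mathit{TC}(T)\ne A$ is at most $16ce^{-c/2}$. In this section, we obtain a smaller bound by running the argument above with $\lceil c\rceil$ blocks. By (1), the new bound is optimal up to a factor $O(c)$ when $c$ is fixed and $n$ is large.

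**Theorem 2.** *Let $c\ge10$ and $n\ge2c$, and let $T$ be drawn from the dependent model with parameter $p=c/n$. Then*

$$\Pr[\mathit{TC}(T)\ne A]\le 60ce^{-c}.$$

*Proof.* By averaging, an edge takes a prescribed orientation with probability at most $1-p$ given the orientations of any subset of the other edges. The chain rule then shows that, given any revealed edges, $m$ further edges all take prescribed orientations with probability at most $(1-p)^m$. This replaces independence in step (ii).

Partition $A$ into $t=\lceil c\rceil$ blocks of size at most $\lceil n/t\rceil$, reveal the edges inside the blocks, and define candidates as before. Let $1\le k\le n/2$. As in step (i), there are at most $t^k$ candidates of size $k$. Each alternative shares its block with fewer than $n/t\le n/c$ others, so at least $k(n-k-n/c)$ unrevealed edges join such a candidate to its complement. The probability that $T$ has a dominant set of size $k$ is therefore at most

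$$
t^k\exp\left(-\frac{ck}{n}\Big(n-k-\frac nc\Big)\right)\;\le\;\left(3c\,e^{-c+ck/n}\right)^k\;=:\;u_k,
$$

where we use $et\le 1.1ec\le 3c$. Reversing all edges gives the same bound for size $n-k$.

It remains to add up the terms. Since $c/n\le1/2$ and $c\ge10$, we have

$$
u_1\le 3\sqrt e\,ce^{-c}\le 5ce^{-c}
\qquad\text{and}\qquad
u_2\le 9e^2c^2e^{-2c}\le ce^{-c}.
$$

For $3\le k\le n/2$, we have $u_k\le y^k$ with $y=3ce^{-c/2}\le0.21$. As $c^2e^{-c/2}\le0.68$ for $c\ge10$, it follows that

$$
\sum_{k=3}^{\lfloor n/2\rfloor}u_k\;\le\;\frac{y^3}{1-y}\;\le\;\frac{27\cdot0.68}{0.79}\,ce^{-c}\;\le\;24ce^{-c}.
$$

Hence $\Pr[\mathit{TC}(T)\neq A]\le 2(5+1+24)ce^{-c}=60ce^{-c}$. $\square$

Taking $c=pn$ extends Theorem 1 to the dependent model.

**Corollary 1.** *Let $p=p(n)\in[0,1/2]$ satisfy $p\in\omega(1/n)$, and let $T$ be drawn from the dependent model with parameter $p$. Then $\mathit{TC}(T)=A$ with high probability.*

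## 5. Conclusion

We have derived the theorem of Saile and Suksompong from a union bound taken after the edges inside three blocks are revealed. The proof does not identify a worst-case distribution, estimate degrees, or construct paths.

Two questions are left open here. The first is whether the factor $c$ in Theorem 2 can be removed in the dependent model. The second is whether a similar block argument gives a short proof of the bound of six on path lengths due to Manurangsi and Suksompong (2021).

## References

I. J. Good. A note on Condorcet sets. *Public Choice*, 10:97–101, 1971.

M. P. Kim, W. Suksompong, and V. Vassilevska Williams. Who can win a single-elimination tournament? *SIAM Journal on Discrete Mathematics*, 31(3):1751–1764, 2017.

M. Krivelevich, M. Kwan, and B. Sudakov. Cycles and matchings in randomly perturbed digraphs and hypergraphs. *Combinatorics, Probability and Computing*, 25(6):909–927, 2016. Numbering follows arXiv:1501.04816.

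T. Łuczak, A. Ruciński, and J. Gruszka. On the evolution of a random tournament. *Discrete Mathematics*, 148:311–316, 1996.

P. Manurangsi and W. Suksompong. Generalized kings and single-elimination winners in random tournaments. In *Proceedings of the 30th International Joint Conference on Artificial Intelligence*, pages 328–334, 2021. Numbering follows arXiv:2105.00193.

J. W. Moon and L. Moser. Almost all tournaments are irreducible. *Canadian Mathematical Bulletin*, 5:61–65, 1962.

C. Saile and W. Suksompong. Robust bounds on choosing from large tournaments. arXiv:1804.02743, 2018.

T. Schwartz. Rationality and the myth of the maximum. *Noûs*, 6(2):97–117, 1972.
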